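# An infeasible interior-point algorithm for convex optimization in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized infeasible interior-point algorithm for minimizing a convex function of $n$ variables subject to linear equations and $p$ linear inequalities. It reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. Up to logarithmic factors, an iteration takes $n$ gradient evaluations and $(n+p)n^{7/4+o(1)}$ arithmetic operations. No Hessians, smoothness or nondegeneracy are needed. For $p=O(n)$ the exponent of $n$ in the total work is $11/4$. This improves on Yang's bound of $O(n^{3/2}\log(1/\epsilon))$ Newton iterations. It also improves on the cubic work of the fastest cutting-plane methods, with essentially the same number of gradients.

**Keywords:** infeasible interior-point algorithm; convex optimization; arithmetic complexity

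**MSC class:** 90C51, 90C25

## 1 Introduction

Interior-point methods were developed for linear programming and then carried over to nonlinear convex problems [19]. Their infeasible variants [14, 25] keep the slack variables positive and drive the constraint residuals to zero at a common rate, so no feasible starting point is required.

Yang [23] studied an infeasible arc-search method for a general convex objective with linear constraints. His main theorem is a bound of $O(n^{3/2}\log(1/\epsilon))$ iterations, each of which evaluates a Hessian and factors a Newton matrix. It assumes three derivatives, a positive definite Hessian, nondegeneracy, and iterates that stay bounded away from the boundary. The dual residual controlled there is formed with $\nabla^2f(x)x$ in place of $\nabla f(x)$.

Better bounds are known for special objectives. Under self-concordance or a scaled Lipschitz condition, $O(\sqrt n\log(1/\epsilon))$ Newton steps suffice [1, 19], and arc-search attains this count for linear programs [24]. Linear and block-separable problems can be solved in about the time of a matrix multiplication [6, 17, 26]. None of these results covers an arbitrary convex objective.

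For an arbitrary objective, the best bounds come from cutting-plane methods [13, 16, 22]. They use $O(n\log(n/\epsilon))$ gradients, which is essentially optimal [3, 18]. Jiang, Lee, Song and Wong [13] reduced the work per gradient to $O(n^2)$ and gave evidence that this cannot be improved for cutting planes. The recent method [27] also has quadratic work per step. To our knowledge, no method with subcubic total work and logarithmic dependence on $1/\epsilon$ was known.

This paper gives such a method. Since iterations of different methods have different costs, we compare totals. In the table $p=O(n)$, $\omega$ is the matrix multiplication exponent, and logarithmic factors are omitted.

| Method | Evaluations of $f$ | Arithmetic operations |
|---|---|---|
| Yang [23] | $n^{3/2}$ gradients and Hessians | $n^{\omega+3/2}$ |
| Vaidya [22] | $n$ gradients | $n^{\omega+1}$ |
| Lee–Sidford–Wong [16], Jiang et al. [13] | $n$ gradients | $n^3$ |
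| Theorem 4.2 | $n$ gradients | $n^{11/4+o(1)}$ |

As in [23], our iterates have positive slacks and residuals proportional to the initial ones. The Newton arc is replaced by a randomized search guided by a quadratic model. Computing the minimizer of that model after every gradient would cost $n^2$ operations. Instead we evaluate $f$ at a Gaussian point whose mean moves only a fraction of order $n^{-1/2}$ of the way to the minimizer. Concentration of measure shows that this still gives either descent or a cut near the minimizer (Lemma 4.3). Because the mean moves so little, the Gaussian point can be drawn without computing the minimizer (Section 5).

Several ingredients come from earlier work. The model update is related to space dilation [21], the online Newton step [12] and dual active-set methods [11]. Discarding slack cuts and counting the others by a determinant follows Atkinson and Vaidya [2]. Gaussian smoothing is used in [4, 10], and evaluation at averaged points in [20]. Sketching and batched updates by rectangular matrix multiplication are used in [6, 13, 17].

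Section 2 describes the problem and Section 3 the algorithm. Section 4 proves convergence and the main theorem. Section 5 gives the implementation, and Section 6 concludes.

## 2 Problem description

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_H^2=v^THv$, $\mathbb B$ for the closed unit ball, and $P_{\mathcal K}$ for the orthogonal projector onto a subspace $\mathcal K$. A symmetric matrix is *supported on* $\mathcal K$ if its range lies in $\mathcal K$. Exact real arithmetic operations, comparisons, square roots and standard normal draws have unit cost.

The problem is
$$\min f(x)\quad\text{s.t.}\quad A_Ex=b_E,\quad A_Ix-s=b_I,\quad s\ge0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex, $A_E\in\mathbb R^{m\times n}$ has full row rank, and $A_I\in\mathbb R^{p\times n}$. An *evaluation* of $f$ returns its value and a subgradient. The starting point $(x^0,s^0)$ is arbitrary with $s^0>0$.

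**Assumption (A).** Problem (1) has a solution $(\bar x,\bar s)$ with multipliers $(\bar y,\bar z)$, that is,
$$\bar g:=A_I^T\bar z-A_E^T\bar y\in\partial f(\bar x),\qquad \bar z\ge0,\qquad \bar z^T\bar s=0.$$
A number $D\ge1$ is known with $\|\bar x-x^0\|\le D$ and $\|(\bar y,\bar z)\|\le D$.

The bound $D$ will appear only inside logarithms. Let $r^0=(r_E^0,r_I^0)$ be the residual of the two equations at $(x^0,s^0)$. All iterates lie in the affine space
$$A_Ex-b_E=\nu r_E^0,\qquad A_Ix-s-b_I=\nu r_I^0. \tag{2}$$
Put $d=n-m+1$ and $q=n+p+1$. Parametrize (2) by $(x,s,\nu)=(x^0,s^0,1)+Cu$, where $C\in\mathbb R^{q\times d}$ has orthonormal columns. With $M=1+2D\|r^0\|$, define
$$F(u)=\begin{cases}f(x)+M\nu,& s\ge0,\ \ 0\le\nu\le2,\ \ \|x-x^0\|\le D,\\ +\infty,&\text{otherwise.}\end{cases}$$
Let $\bar u$ correspond to $(\bar x,\bar s,0)$.

**Proposition 2.1.** *The minimum of $F$ is $F^*=F(\bar u)=f(\bar x)$. If $F(u)\le F^*+\epsilon$, then $|f(x)-f(\bar x)|\le\epsilon$ and $\nu\|r^0\|\le\epsilon$.*

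*Proof.* On the domain of $F$, (2) gives $\bar g^T(x-\bar x)\ge\bar z^Ts-D\|r^0\|\nu$. Hence
$$F(u)-f(\bar x)\ge\big[f(x)-f(\bar x)-\bar g^T(x-\bar x)\big]+\bar z^Ts+(1+D\|r^0\|)\nu. \tag{3}$$
The three terms are nonnegative. This identifies the minimum and gives $D\|r^0\|\nu\le\epsilon$. Finally, $f(\bar x)-D\|r^0\|\nu\le f(x)\le F(u)$. ∎

The algorithm uses only that $F$ is closed and convex, has a minimizer $\bar u$, and has the following oracle for a known $q\times d$ matrix $C$ with $q\ge d$.

**Oracle.** Given $Cu$, it returns $F(u)$ and a vector $\gamma\in\mathbb R^q$ such that $g=C^T\gamma$ satisfies $g^T(u'-u)<0$ whenever $F(u')<F(u)$.

For (1), take for $\gamma$ the outward normal of a violated constraint, or otherwise a subgradient of $f(x)+M\nu$. This costs $O(q)$ operations and at most one evaluation of $f$. Products with $C$ are charged to the algorithm.

A *state* $(u,B,U,\Delta)$, with $B$ nonsingular and $\Delta>0$, is *$R$-valid* if
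$$F\le U\ \text{ on }u+B\mathbb B,\qquad F^*\ge U-\Delta,\qquad \|B^{-1}(\bar u-u)\|\le R. \tag{4}$$

To start, let $\kappa=\min\{1,s_1^0,\dots,s_p^0\}$ and $g^0\in\partial f(x^0)$, and set
$$u^0=0,\quad B_0=\kappa I,\quad U_0=2M+\max_{i,\pm}f(x^0\pm\sqrt n\,e_i),\quad \Delta_0=U_0-f(x^0)+D\|g^0\|.$$
The convex hull of the points $\pm\sqrt n\,e_i$ contains $\mathbb B$, and $\bar s-s^0=A_I(\bar x-x^0)+r_I^0$. So this state is $R_0$-valid for
$$R_0=(1+D+D\|A_I\|_F+\|r^0\|)/\kappa .$$

We use three published facts.

- **(F1)** [15] If a closed set has standard Gaussian measure at least $1/2$, a standard Gaussian vector is within distance $t$ of it with probability at least $1-e^{-t^2/2}$.
- **(F2)** [9] For $r\le k$, all singular values of a $k\times r$ standard Gaussian matrix are within $\sqrt r+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** [5, 7, 8] Multiplication, inversion and triangular factorization of $d\times d$ matrices take $O(d^{2.38})$ operations. A $d\times d$ matrix can be multiplied by a $d\times\lceil d^{1/4}\rceil$ matrix in $d^{2+o(1)}$ operations.

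By (F3), $C$ can be computed in $O(qn^{1.38})$ operations.

## 3 The interior-point algorithm

Let $N$ be the number of iterations and $\delta\in(0,1)$ the allowed failure probability. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\lceil C_0\log(2dR_0N/\delta)\rceil\ge10^9,\qquad T=d\Lambda,\qquad R=\max\{R_0,T^4\},$$
$$\eta=10^{-3},\qquad \sigma=\frac{\eta}{3\sqrt{d\Lambda}},\qquad b=\lceil d^{1/4}\rceil .$$
The notation $\tilde O$ hides a fixed power of $\Lambda$. Write $\mathcal F(\tau)=\{u:F(u)\le\tau\}$.

Each iteration calls a *search*, which tries to place a large ellipsoid in a level set slightly above a given level $\tau$.

**Algorithm 3.1.** For $k=0,\dots,N-1$:

- Step 1. Put $h=\Delta_k/10$. For $i=0,\dots,13$, run Algorithm 3.2 at the level $\tau_i=U_k-\Delta_k+ih$.
- Step 2. Let $i$ be the least index whose search succeeded. Take $(u^{k+1},B_{k+1})$ from search $i+2$. Set $U_{k+1}=\tau_i+3h$ and $\Delta_{k+1}=\Delta_k/2$.

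We now describe one search. We drop the index $k$ and use *search coordinates*, in which $u^k=0$ and $B_k=I$.

### 3.1 The quadratic model

A *cut* is an affine function $\ell_j$ with gradient $-a_j$. We call $a_j$ its normal. After $t$ cuts the model is
$$\Psi(u)=\frac{\|u\|^2}{2R^2}+\sum_{j\le t}\psi_j(\ell_j(u)),\qquad H=\nabla^2\Psi=R^{-2}I+\sum_{j\le t}w_ja_ja_j^T,$$
where $\psi_j$ is a univariate quadratic and $w_j=\psi_j''>0$. Let $c$ be the minimizer of $\Psi$. Each cut is either *active* or *retired*. An *update* with a vector $g\ne0$ has three parts.

1. Obtain an estimate $\tilde\ell_j$ of $\ell_j(c)$ for every active cut. Retire those with $\tilde\ell_j\ge1/2$.
2. *Weaken* every retired cut with $w_j>T^{-2}$. That is, subtract $\frac{w_j}4(r-\rho_j)^2$ from $\psi_j(r)$, where $\rho_j$ is another estimate of $\ell_j(c)$. This halves $w_j$.
3. Insert an active cut $\ell$ with $\psi(r)=\frac12(1-r)^2$, whose normal $a$ is a positive multiple of $g$.

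With $c$ and $H$ taken before the update, we require:

- **(C1)** $|\tilde\ell_j-\ell_j(c)|\le2\eta$ for every active cut.
- **(C2)** $\sum w_j(\rho_j-\ell_j(c))^2\le\eta^2$, where the sum is over the weakened cuts.
- **(C3)** $\eta/2\le\|a\|_{H^{-1}}\le\eta$ and $\eta/2\le\ell(c)\le2\eta$.

### 3.2 Trial points

A search is divided into *epochs*. *Epoch coordinates* are affine coordinates in which $c=0$ and $H=I$ when the epoch begins. Let $J$ be the set of cuts inserted or weakened so far in the epoch. Let $\mathcal K$ be the span of their normals in epoch coordinates. Then $c\in\mathcal K$, and $H-I$ is supported on $\mathcal K$.

The search uses approximations $\hat c$ and $\hat H$ satisfying:

- **(C4)** $\hat c\in\mathcal K$, $\hat H-I$ is supported on $\mathcal K$, $\|\hat c-c\|_H\le\eta/2$, and $H/2\preceq\hat H\preceq2H$.

It also keeps a point $\mu$ and a scale $\theta\in(0,1)$. Define
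$$\alpha=\theta/\sqrt d,\qquad \theta^+=(1-\alpha)\theta+\alpha,\qquad V(\theta)=\tau+2(1-\theta)\Delta .$$
Then $\alpha\le\theta^+\le2\theta$ and $V(\theta^+)=(1-\alpha)V(\theta)+\alpha\tau$.

Split a vector with law $N(0,\hat H^{-1})$ into $\xi\in\mathcal K^\perp$ and $\zeta\in\mathcal K$. These parts are independent, and $\xi$ is standard Gaussian on $\mathcal K^\perp$. A *trial point* is
$$Y=(1-\alpha)(\mu+\theta\sigma\xi)+\alpha(\hat c+\sigma\xi+\sigma\zeta)=(1-\alpha)\mu+\alpha(\hat c+\sigma\zeta)+\theta^+\sigma\xi. \tag{5}$$

**Algorithm 3.2 (search at level $\tau$).** Begin with no cuts.

- Step 1 (new epoch). Set $J=\emptyset$, $\mu=u^k$ and $\theta=1/R$.
- Step 2 (test). Fix $\hat c$ and $\hat H$. Call the oracle at up to $\Lambda$ independent trial points. As soon as $F(Y)>V(\theta^+)$, go to Step 4.
- Step 3 (test passed). Set $\mu\leftarrow(1-\alpha)\mu+\alpha\hat c$ and $\theta\leftarrow\theta^+$. If $\theta<0.95$, go to Step 2. Otherwise succeed, returning $\mu$ and a matrix $B$ with $BB^T=\sigma^2H^{-1}/(9d)$.
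- Step 4 (cut). Let $g$ be the oracle's vector at $Y$. If $g=0$, fail. Otherwise update the model with $g$. If there are now $T$ cuts, fail. If $|J|>b^3$, go to Step 1. Otherwise go to Step 2.

**Proposition 3.1.** *A search has $\tilde O(d)$ insertions and weakenings, $\tilde O(d^{1/4})$ epochs, $\tilde O(d^{3/4})$ passed tests and $\tilde O(d)$ oracle calls.*

*Proof.* There are at most $T$ cuts, and each is weakened $O(\log T)$ times. Every epoch except the last contains more than $b^3$ insertions and weakenings. A passed test multiplies $\theta$ by at least $1+1/(20\sqrt d)$, so an epoch has $O(\sqrt d\log R)$ passed tests. At most $T$ tests do not pass, and a test makes at most $\Lambda$ calls. ∎

Certain bad events below are called *negligible*. Each has probability at most $2e^{-\Lambda/10}$, conditionally on any past in which none of them has occurred. A search involves $(d\Lambda)^{O(1)}$ of them. For large $C_0$, with probability at least $1-\delta$ none occurs in the $14N$ searches. If an instruction cannot be carried out, the algorithm stops, so the cost bounds always hold.

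The next proposition is proved in Section 5.

**Proposition 3.2.** *A search can be implemented in $\tilde O(qd^{7/4+o(1)})$ operations so that, apart from negligible events, (C1)–(C4) hold and each trial point has the law (5) conditionally on the past.*

## 4 Convergence analysis

We first study the model. Define $\lambda_j=-\psi_j'(\ell_j(c))$.

**Lemma 4.1.** *An update satisfying (C2) and (C3) raises $\min\Psi$ by at least $0.49$. The new minimizer satisfies $\|c^+-c\|_H\le3\eta$, and the new cut has $\lambda\ge0.99$.*

*Proof.* Let $\Psi'$, $H'$ and $c'$ refer to the model after weakening. Then $H'\succeq H/2$. By (C2), the total subtracted at $u$ is at most
$$\tfrac14(\|u-c\|_H+\eta)^2\le\tfrac12\|u-c\|_H^2+\tfrac12\eta^2 .$$
Thus $\min\Psi'\ge\min\Psi-\eta^2/2$. By Cauchy–Schwarz, $\|\nabla\Psi'(c)\|_{H^{-1}}\le\eta/2$. So $\|c'-c\|_H\le\eta$, and (C3) gives $0\le\ell(c')\le3\eta$.

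Put $\vartheta=a^TH'^{-1}a\le2\eta^2$. Insertion gives
$$\lambda=\frac{1-\ell(c')}{1+\vartheta},\qquad c^+=c'-\lambda H'^{-1}a,\qquad \min\Psi^+=\min\Psi'+\frac{(1-\ell(c'))^2}{2(1+\vartheta)}.$$
Since $\|H'^{-1}a\|_H\le2\eta$ and $\eta=10^{-3}$, the three claims follow. ∎

**Lemma 4.2.** *Under (C1)–(C3), after every update all cuts have $\lambda_j\ge0.4$, and all retired cuts have $\psi_j(0)\le0.44$.*

*Proof.* We have $\|a_j\|_{H^{-1}}\le w_j^{-1/2}$, so an update changes $\ell_j(c)$ by at most $3\eta/\sqrt{w_j}$. A cut that stays active has $w_j=1$ and $\ell_j(c^+)\le1/2+5\eta$. Hence every active cut has $\lambda_j\ge1/2-5\eta$.

From retirement on, an update changes $\lambda_j$ by at most $3\eta\sqrt{w_j}$. This is immediate if the cut is not weakened. If it is weakened, the change is
$$-\tfrac{w_j}2\big(\ell_j(c^+)-\ell_j(c)\big)+\tfrac{w_j}2\big(\ell_j(c)-\rho_j\big),$$
and (C2) applies. The weight halves at each update until it is at most $T^{-2}$. So the total change is at most $3\eta(\sum_{i\ge0}2^{-i/2}+1)\le14\eta$, which proves the first claim.

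At the first weakening, $\rho_j\ge1/2-3\eta$. Then $\psi_j(0)$ becomes $1/2-\rho_j^2/4\le0.44$, and later weakenings cannot increase it. ∎

The next lemma shows that the vector obtained at $Y$ gives a valid cut near $c$, although $Y$ may be far from $c$.

**Lemma 4.3.** *Suppose the state is $R$-valid and $\tau\ge U-\Delta$. Apart from negligible events, every cut is nonnegative on $\mathcal F(\tau)$.*

*Proof.* We first establish the following invariant, stated in epoch coordinates.

> (P) Some Gaussian law with mean $\mu$ and covariance at least $\theta^2\sigma^2P_{\mathcal K^\perp}$ gives $\mathcal F(V(\theta))$ probability at least $0.9$.

At Step 1 take the covariance $\theta^2\sigma^2H^{-1}$. In search coordinates its trace is at most $\sigma^2d\le0.1$. By Markov's inequality this law gives $\mathbb B$ probability at least $0.9$, and $F\le U\le V(\theta)$ on $\mathbb B$.

If the law (5) gives $\mathcal F(V(\theta^+))$ probability below $0.9$, the test passes with probability at most $0.9^\Lambda$, which is negligible. So after Step 3, (P) holds with the law (5). Enlarging $\mathcal K$ also preserves (P).

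Now consider a trial point. Write the law in (P) as that of $\mu+\theta\sigma\xi+\chi$, where $\chi$ is a centered Gaussian vector independent of $\xi$. Both points $\mu+\theta\sigma\xi\pm\chi$ have this law. By convexity, their midpoint $\mu+\theta\sigma\xi$ lies in $\mathcal F(V(\theta))$ with probability at least $0.8$.

By (F1), apart from a negligible event there is $\xi'\in\mathcal K^\perp$ with
$$\|\xi-\xi'\|\le\sqrt\Lambda,\qquad v:=\mu+\theta\sigma\xi'\in\mathcal F(V(\theta)).$$
By (F2), apart from a negligible event, $\|\xi+\zeta\|_{\hat H}\le\sqrt{d\Lambda}$. We can write $Y=(1-\alpha)v+\alpha\tilde u$ with
$$\tilde u=\hat c+\sigma(\xi+\zeta)+(1-\alpha)\sigma\sqrt d\,(\xi-\xi').$$
Since $H$ is the identity on $\mathcal K^\perp$,
$$\|\tilde u-c\|_H\le\eta/2+(\sqrt2+1)\sigma\sqrt{d\Lambda}\le2\eta .$$

Suppose $F(Y)>V(\theta^+)$, and let $u\in\mathcal F(\tau)$. Convexity gives $F((1-\alpha)v+\alpha u)\le V(\theta^+)<F(Y)$. The oracle inequality therefore gives $g^T(u-\tilde u)<0$. By (C3),
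$$\ell(u)\ge\ell(\tilde u)\ge\eta/2-2\eta^2\ge0. \qquad ∎$$

In the next two lemmas we keep the hypotheses of Lemma 4.3, exclude negligible events, and use search coordinates. Recall that $h=\Delta/10$, and put $\Omega(u)=T+2\|u\|^2/R^2$.

**Lemma 4.4.** *At all times, $\|u-c\|_H\le2\Omega(u)$ for $u\in\mathcal F(\tau)$. If $\tau\ge F^*+h$, the search makes fewer than $T$ cuts.*

*Proof.* Suppose there are $t$ cuts, of which $t_a$ are active. Replace each $\psi_j$ by its tangent at $\ell_j(c)$. The resulting convex function of $u$ is still minimized at $c$, with the same value. The tangent at the argument $r$ is at most $\psi_j(0)-\lambda_jr$. For $u\in\mathcal F(\tau)$, Lemmas 4.1–4.3 give
$$0.49t\le\Psi(c)\le\frac{\|u\|^2}{2R^2}+0.44t+0.06t_a-0.4\sum_j\ell_j(u). \tag{6}$$
In particular $\sum_j\ell_j(u)\le\Omega(u)$. Since $\psi_j(r)\le\frac12(1-r)^2$ and $\ell_j(u)\ge0$,
$$\|u-c\|_H^2=2(\Psi(u)-\Psi(c))\le\|u\|^2/R^2+t+\Omega(u)^2\le4\Omega(u)^2 .$$

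Now let $\tau\ge F^*+h$ and suppose $t=T$. By (4) and convexity, the ball $0.9\bar u+0.1\mathbb B$ lies in $\mathcal F(\tau)\cap R\mathbb B$. On this ball $0\le\ell_j\le2T$, so $\|a_j\|\le10T$. Also, (6) at $\bar u$ gives $t_a\ge T/2$.

Start from $R^{-2}I$ and add $a_ja_j^T$ for the cuts that are still active, in order of insertion. Just before $a_ja_j^T$ is added, the partial sum is at most the matrix $H$ used in (C3) for cut $j$. Each addition therefore multiplies the determinant by at least $1+\eta^2/4$. Hence
$$(1+\eta^2/4)^{T/2}\le(1+100T^3R^2)^d .$$
This implies $\Lambda=O(\log(2dR_0)+\log\Lambda)$ with an absolute constant, which is false for large $C_0$. ∎

**Lemma 4.5.** *If the search succeeds, then $F\le\tau+h$ on $\mu+B\mathbb B$. If $\tau\ge F^*+h$, then it succeeds and $\|B^{-1}(\bar u-\mu)\|\le R$.*

*Proof.* In the last test of a successful search, $V(\theta^+)\le\tau+h$ and $\alpha\ge0.475/\sqrt d$. The law (5) in that test has the returned point $\mu$ as its mean, and its covariance is at least $\alpha^2\sigma^2\hat H^{-1}\succeq BB^T$. It gives $\mathcal F(\tau+h)$ probability at least $0.9$.

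If a point of $\mu+B\mathbb B$ were outside this closed convex set, a separating halfspace would bound that probability by $\Pr[N(0,1)\le1]<0.85$. This proves the first claim.

Let $\tau\ge F^*+h$. Then $g\ne0$ in Step 4, since $F(Y)>F^*$. By Lemma 4.4 the search succeeds.

At all times $\|\bar u-c\|_H\le4T$ and $H\succeq R^{-2}I$, so $\|\hat c\|\le6TR$. The point $\mu$ is a convex combination of such points and the origin, so $\|\mu\|\le6TR$. The midpoint $v=(\mu+\bar u)/2$ has $F(v)\le\tau$ and $\Omega(v)\le33T^2$. Therefore
$$\|\bar u-\mu\|_H=2\|\bar u-v\|_H\le2(4T+66T^2)\le140T^2 .$$
It follows that $\|B^{-1}(\bar u-\mu)\|\le420\sqrt d\,T^2/\sigma\le T^4\le R$. ∎

**Theorem 4.1.** *Let $F$ be a closed convex function with a minimizer and with the oracle of Section 2. Start Algorithm 3.1 from an $R_0$-valid state, where $R_0\ge1$. With probability at least $1-\delta$, for all $k\le N$ the $k$th state is $R$-valid and*
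$$F(u^k)-F^*\le2^{-k}\Delta_0 .$$
*Each iteration takes $\tilde O(d)$ oracle calls and $\tilde O(qd^{7/4+o(1)})$ operations.*

*Proof.* Suppose the $k$th state is $R$-valid, and apply Lemma 4.5 to its searches. Since $\tau_{11}=U_k+h\ge F^*+h$, the index chosen in Step 2 satisfies $i\le11$.

The success of search $i$ gives $F^*\le\tau_i+h$, so $\tau_{i+2}\ge F^*+h$. Thus search $i+2$ succeeds, and its output satisfies the first and third conditions of (4) with $U_{k+1}=\tau_{i+2}+h$.

If $i\ge1$, the failure of search $i-1$ gives $F^*>\tau_i-2h$. If $i=0$, then $F^*\ge\tau_0$. In both cases $F^*\ge U_{k+1}-5h=U_{k+1}-\Delta_{k+1}$, which completes the induction.

The costs follow from Propositions 3.1 and 3.2. Changing to search coordinates and back takes $O(qd^{1.38})$ operations. ∎

We can now state the main result.

**Theorem 4.2.** *Let $f$ be any convex function, let (A) hold, and let $\epsilon,\delta\in(0,1)$. Run Algorithm 3.1 for $N=\lceil\log_2(\Delta_0/\epsilon)\rceil$ iterations. With probability at least $1-\delta$, every iterate satisfies (2) with $s^k>0$ and $\nu_k>0$, and*
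$$|f(x^N)-f(\bar x)|\le\epsilon,\qquad \big\|(A_Ex^N-b_E,\ A_Ix^N-s^N-b_I)\big\|\le\epsilon .$$
*In total the algorithm uses*
$$\tilde O\big(n\log(\Delta_0/\epsilon)\big)\ \text{ evaluations of }f\qquad\text{and}\qquad \tilde O\big((n+p)\,n^{7/4+o(1)}\log(\Delta_0/\epsilon)\big)\ \text{ further operations}.$$
*The hidden factor is a fixed power of $\log(2nR_0N/\delta)$.*

*Proof.* Combine Theorem 4.1 with Proposition 2.1 and the initialization in Section 2. Only positivity remains. Each of $s_i$ and $\nu$ is an affine function of $u$ that is positive at $u^0$ and nonnegative on the full-dimensional ellipsoid $u^k+B_k\mathbb B$. It is therefore positive at the center $u^k$. ∎

For a smooth objective we also obtain multipliers, with the true gradient in the dual residual.

**Corollary 4.1.** *Suppose in addition that $\nabla f$ is $L_f$-Lipschitz on $x^0+(D+1)\mathbb B$. Apply Theorem 4.2 with accuracy $\epsilon'=(\epsilon/(4+2L_f))^2$, and call the output $(x,s)$. A second run of Algorithm 3.1 finds $y$ and $z\ge0$ with*
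$$F_2(y,z):=\|\nabla f(x)+A_E^Ty-A_I^Tz\|+s^Tz\le\epsilon .$$
*This run needs only $\nabla f(x)$ and logarithmically many iterations, each of cost $\tilde O((n+p)^{11/4+o(1)})$. The total failure probability is at most $2\delta$.*

*Proof.* By (3), $\bar z^Ts\le\epsilon'$. Also, the nonnegative function $f(\cdot)-f(\bar x)-\bar g^T(\cdot-\bar x)$ is at most $\epsilon'$ at $x$. A steepest-descent step of length $\sqrt{\epsilon'}$ on this function shows that $\|\nabla f(x)-\bar g\|\le(1+L_f/2)\sqrt{\epsilon'}$. Thus $F_2(\bar y,\bar z)\le\epsilon/2$.

Restrict $F_2$ to $z\ge0$ and $\|(y,z)\|\le D':=D+\sqrt p+1$. It has an oracle for the matrix of the map $(y,z)\mapsto(y,z,A_E^Ty-A_I^Tz)$. The unit ball about $(0,\mathbf 1)$ gives a $2D'$-valid state with
$$U=\Delta=1+F_2(0,\mathbf 1)+\|A_E\|_F+\|A_I\|_F+\|s\| .$$
Apply Theorem 4.1 with accuracy $\epsilon/2$. ∎

## 5 Implementation and operation count

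This section proves Proposition 3.2. We use epoch coordinates and argue by induction on time, so Lemma 4.1 is available for all earlier updates.

### 5.1 Storage and blocks

Call a cut *old* if it was present when the epoch began. Let $L$ be the matrix that stacks $I$, the matrix $C$ in epoch coordinates, and the transposed old normals. It has $\tilde O(q)$ rows.

A vector $v\in\mathbb R^d$ is *explicit* if $Lv$ is stored. It is *implicit* if some $\gamma$ with $v=L^T\gamma$ is stored. Explicit vectors are also implicit. The inner product of an implicit vector with an explicit one costs $\tilde O(q)$. The oracle can be called at an explicit point, and it returns an implicit vector.

At the start of an epoch we compute $H$, $c$, the epoch coordinates and $L$. We draw independent standard Gaussian matrices
$$S\in\mathbb R^{d\times k_1},\qquad \Xi_1,\dots,\Xi_{b\Lambda}\in\mathbb R^{d\times k_2},\qquad k_1=b^3\Lambda^2,\quad k_2=b^2\Lambda^2 .$$
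We make their columns, the old normals and $\mu$ explicit. By (F3), all of this costs $\tilde O(qd^{1.38})$.

The epoch is divided into *blocks*. After a test and the ensuing Step 3 or 4, the block ends if any of the following holds:

- the test passed;
- the block contains $b$ tests;
- more than $b$ old cuts have entered $J$ during the block;
- the epoch ends.

Normals inserted during the current block are *pending* and are stored implicitly. They are made explicit together when the block ends, by one product with $L^T$ and one with $L$.

Let $\mathcal U$ be the span of the normals in $J$ that are not pending. We keep an explicit orthonormal basis $Q$ of $\mathcal U$ by Gram–Schmidt. Put
$$P=I-QQ^T,\qquad \mathcal V=\mathcal K\cap\mathcal U^\perp .$$
The vectors $Pa$, for pending $a$, span $\mathcal V$ and are kept implicitly.

**Lemma 5.1.** *During every test, $H\succeq P$ and $\|Pc\|\le b$.*

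*Proof.* The part of $H$ coming from the regularizer and the old cuts is positive definite. It differs from $I$ by a matrix supported on $\mathcal U$, so it is at least $P$. The other cuts only increase $H$.

At the start of a block, $c\in\mathcal K=\mathcal U$. Each of the at most $b$ updates in the block moves $c$ by at most $3\eta$ in the $H$-norm of that moment. Since $P$ only decreases, $\|Pc\|\le3\eta b$. ∎

### 5.2 A small copy of the model

There are known univariate quadratics $\phi_j$ such that
$$\Psi(u)=\text{const}+\tfrac12\|u\|^2+\sum_{j\in J}\phi_j(a_j^Tu).$$
Here $\phi_j$ is the change in the $j$th term since the epoch began. Define a linear map $\Phi$ on $\mathcal K$ and a quadratic $\hat\Psi$ by
$$\Phi v=\big(Q^Tv,\ k_1^{-1/2}S^TPv\big),\qquad \hat\Psi(\beta)=\tfrac12\|\beta\|^2+\sum_{j\in J}\phi_j\big((\Phi a_j)^T\beta\big).$$
The first component of $\Phi v$ is padded with zeros to length $b^3$, so $\beta$ has dimension $\tilde O(b^3)$. The Hessian $G$ of $\hat\Psi$ is positive definite, by the argument of Lemma 5.1.

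We store the vectors $\Phi a_j$, a Cholesky factor of $G$, and the minimizer $\hat\beta$. Let $\Gamma=\Phi^T\Phi$, where the adjoint $\Phi^T$ maps into $\mathcal K$. Let $E=\Gamma^{-1}-I$ on $\mathcal K$ and $E=0$ on $\mathcal K^\perp$. The approximations used in the search are
$$\hat c=\Phi^T\hat\beta,\qquad \hat H=H+E .$$
Neither is formed during a test. We do form the implicit vector
$$\check c=-\sum_{j\in J}\phi_j'\big((\Phi a_j)^T\hat\beta\big)a_j .$$

**Lemma 5.2.** *Apart from negligible events, $\Gamma$ is invertible and*
$$(1-\eta)H\preceq\hat H\preceq(1+\eta)H,\qquad \|\hat c-c\|_H\le\|\check c-\hat c\|\le\eta/2,$$
*and $\Phi^TG^{-1}\Phi=\hat H^{-1}$ on $\mathcal K$. The same holds after the vector $g$ of Step 4 is adjoined to $\mathcal K$ as a pending normal with $\phi=0$.*

*Proof.* The course of the algorithm depends on $S$ only through products $S^Tv$ with $v\in\mathcal K$. Whenever $\mathcal K$ grows, the new unit direction $e$ is determined by the past and is orthogonal to all earlier directions. So $S^Te$ is a fresh standard Gaussian vector.

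During a test, $\mathcal V$ lies in the span of the first $2b$ directions added in the block, even after $g$ is adjoined. Apply (F2) to these directions, adding independent dummy columns if there are fewer than $2b$. Apart from a negligible event, the singular values of $k_1^{-1/2}S^T$ on $\mathcal V$ are within $2/(b\sqrt\Lambda)$ of $1$.

The map $\Gamma$ is block diagonal on $\mathcal U\oplus\mathcal V$ and is the identity on $\mathcal U$. Hence $E$ is supported on $\mathcal V$, and
$$\|E\|\le6/(b\sqrt\Lambda)\le\eta/(4b).$$
Together with $H\succeq P$, this gives the bounds on $\hat H$.

Optimality of $\hat\beta$ says that $\hat\beta=\Phi\check c$. So $\hat c=\Gamma\check c$, or equivalently $\check c-\hat c=E\hat c$. Moreover,
$$H(\hat c-c)=\nabla\Psi(\hat c)=\hat c-\check c=-E\hat c .$$
For $v\in\mathcal V$, the bound $H\succeq P$ gives $\|v\|_{H^{-1}}\le\|v\|$. By Lemma 5.1,
$$\|\hat c-c\|_H\le\|E\hat c\|\le\frac{\eta}{4b}\big(b+\|\hat c-c\|_H\big).$$
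It follows that $\|E\hat c\|\le\eta/2$.

Finally, $G=I+\Phi(H-I)\Phi^T$. Thus $G\Phi=\Phi(I+(H-I)\Gamma)$, and $\Phi^TG^{-1}\Phi=(\Gamma^{-1}+H-I)^{-1}$ on $\mathcal K$. ∎

Lemma 5.2 gives (C4). The other conditions are met as follows.

*Condition (C3).* Adjoin $g$ and compute $\Phi g$. This gives $\|g\|_{\hat H^{-1}}^2=(\Phi g)^TG^{-1}\Phi g$ and $g^T\hat c=(\Phi g)^T\hat\beta$. Take
$$a=\frac{3\eta\,g}{4\|g\|_{\hat H^{-1}}},\qquad \ell(u)=\eta-a^T(u-\hat c).$$
Lemma 5.2 gives both parts of (C3).

*Condition (C2).* For a cut inserted in this epoch, take $\rho_j=\ell_j(\hat c)$, which is available from $\Phi a_j$. For an old cut take $\rho_j=\ell_j(\check c)$, which needs one inner product. Since $\sum_{\rm old}w_ja_ja_j^T\preceq I$,
$$\Big(\sum w_j(\rho_j-\ell_j(c))^2\Big)^{1/2}\le\|\hat c-c\|_H+\|\check c-\hat c\|\le\eta .$$

*Condition (C1).* Take $\tilde\ell_j=\ell_j(\tilde c)$, where $\tilde c=(Y-(1-\alpha)\mu)/\alpha$. This point is explicit when $Y$ is. The values for old cuts are read from $L\tilde c$, and the others need at most $b^3$ inner products.

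By (5), $\tilde c$ is Gaussian with mean $\hat c$ and covariance at most $8d\sigma^2H^{-1}$. For an active cut, $\ell_j(\tilde c)$ therefore has standard deviation at most $\eta/\sqrt\Lambda$. A deviation from its mean larger than $\eta$ is negligible. We exclude this event for every trial point, whether or not that point leads to an update. Since $|\ell_j(\hat c)-\ell_j(c)|\le\eta/2$, (C1) follows.

### 5.3 Drawing an explicit trial point

Draw $\beta=(\beta_1,\beta_2)$ from $N(\hat\beta,\sigma^2G^{-1})$. By Lemma 5.2, the vector $v=\Phi^T\beta$ has the law of $\hat c+\sigma\zeta$. Its component in $\mathcal U$ is $Q\beta_1$, ignoring the padding, and is explicit. Of its component $Pv$ we know only the numbers
$$(Pa)^Tv=k_1^{-1/2}(S^TPa)^T\beta_2\qquad(a\text{ pending}).$$

Take the next matrix $\Xi=\Xi_i$ not yet used in this block. Find a unit vector $\pi\in\mathbb R^{k_2}$ with
$$(Pa)^T\Xi\pi=\frac{\alpha}{\theta^+\sigma}(Pa)^Tv\qquad\text{for all pending }a. \tag{7}$$
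To do so, compute the solution of least norm and add a kernel vector of the appropriate length. Output the explicit point
$$Y=(1-\alpha)\mu+\alpha Q\beta_1+\theta^+\sigma P\Xi\pi. \tag{8}$$
When the block ends, replace $\Xi$ by $\Xi(I-\pi\pi^T)+\chi\pi^T$. Here $\chi$ is a fresh standard Gaussian vector, made explicit together with the pending normals.

**Lemma 5.3.** *Apart from negligible events, (7) has a unit solution, and (8) coincides with a point that has the law (5) conditionally on the past.*

*Proof.* Let $\mathcal K_i$ be the space $\mathcal K$ at the last use of $\Xi_i$, or $\{0\}$ if it has not been used. Let the past consist of the trial points, the oracle answers, the draws of $\beta$, and the matrices $P_{\mathcal K}S$ and $P_{\mathcal K_i}\Xi_i$. We show inductively that, given the past, the matrices $P_{\mathcal K_i^\perp}\Xi_i$ are standard Gaussian on their subspaces after replacement, independent of each other and of the unrevealed part of $S$.

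When $\Xi=\Xi_i$ is used, any previous use was in an earlier block. Hence $\mathcal K_i\subseteq\mathcal U$. So $P_{\mathcal V}\Xi$ and $P_{\mathcal K^\perp}\Xi$ are independent standard Gaussian matrices on $\mathcal V$ and $\mathcal K^\perp$.

System (7) says that $P_{\mathcal V}\Xi\pi=\frac{\alpha}{\theta^+\sigma}Pv$. Apart from a negligible event,
$$\|Pv\|\le\|Pc\|+\|\hat c-c\|_H+\sigma\|\zeta\|_H\le2b .$$
The right side of the system then has norm at most $2b/(\sigma\sqrt d)=6000\,b\sqrt\Lambda$. Since $\dim\mathcal V\le b$, (F2) shows that, apart from a negligible event, $P_{\mathcal V}\Xi$ maps onto $\mathcal V$ with least singular value at least $b\Lambda/2$. As $\Lambda\ge10^9$, the least-norm solution has norm at most $1$. The kernel is nontrivial, so a unit solution exists.

The vector $\pi$ is chosen without reference to $P_{\mathcal K^\perp}\Xi$. Therefore $\xi:=P_{\mathcal K^\perp}\Xi\pi$ is standard Gaussian on $\mathcal K^\perp$, independent of $v$ and of the past. We have
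$$\theta^+\sigma P\Xi\pi=\alpha Pv+\theta^+\sigma\xi ,$$
so (8) equals (5).

Finally, given $\pi$, the matrix $P_{\mathcal K^\perp}\Xi(I-\pi\pi^T)$ is independent of $\xi$. Adding $\chi\pi^T$ restores a standard Gaussian matrix on $\mathcal K^\perp$, which completes the induction. ∎

When a test passes, Step 3 needs the point $\hat c$ of that test in explicit form. We know its inner products with the columns of $Q$ and with the pending normals. The block ends at this moment, and we carry these numbers through the Gram–Schmidt steps that extend $Q$ to a basis of $\mathcal K$. This gives $Q^T\hat c$, and hence $\hat c=QQ^T\hat c$.

### 5.4 Counting operations

We complete the proof of Proposition 3.2. Note that $b^6=O(qb^3)$. Each of the following tasks costs $\tilde O(qb^3)$.

- **Drawing a trial point.** Sampling $\beta$ costs $\tilde O(b^6)$. Forming (7) takes at most $bk_2$ inner products, and solving it costs $O(b^2k_2)$. Products with $Q$ cost $\tilde O(qb^3)$.
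- **Inserting or weakening a cut.** The data for (C1)–(C3) take $\tilde O(b^3)$ vector operations of length $\tilde O(q)$. The matrix $G$ changes by rank one, so its Cholesky factor and $\hat\beta$ are updated in $\tilde O(b^6)$ operations. An old normal is added to $\mathcal U$ before its cut is weakened.
- **Adding an explicit vector to $\mathcal U$.** One Gram–Schmidt step gives the new column $e$ of $Q$. Each stored $\Phi a_j$ and $Pa_j$ changes by $e^Ta_j$ times a fixed vector. So $G$ changes by rank at most two, and its factor is updated in $\tilde O(b^6)$ operations.

If an update makes $|J|>b^3$, we only record the new cut and the new $\psi_j$ and make the pending normals explicit. The next epoch rebuilds everything else.

By Proposition 3.1, a search has $\tilde O(d)$ such tasks. The same proposition and the rules for ending a block give $\tilde O(d^{3/4})$ blocks. At the end of a block, $\tilde O(b)$ vectors are made explicit. Splitting $L$ into $d\times d$ pieces and using (F3), this costs $\tilde O(qd^{1+o(1)})$. There are $\tilde O(d^{1/4})$ epochs. The total is
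$$\tilde O\big(d\cdot qd^{3/4}+d^{3/4}\cdot qd^{1+o(1)}+d^{1/4}\cdot qd^{1.38}\big)=\tilde O\big(qd^{7/4+o(1)}\big). \qquad ∎$$

## 6 Conclusions

A convex program with $O(n)$ linear constraints can be solved from an infeasible start with nearly linearly many gradients and $n^{11/4+o(1)}$ arithmetic operations per halving of the error, up to logarithmic factors. Convexity is the only assumption on the objective.

The result is a bound for a randomized algorithm in exact arithmetic. The constants are large, and we have not studied bit complexity or practical performance. Lemma 4.3 uses the level sets of one fixed convex function, so the result does not cover the feasibility problem with an arbitrary separation oracle treated in [13]. Whether the exponent $11/4$ can be lowered to $\omega$ is open.
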